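\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,tikz}
\usepackage{tcolorbox}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtcolorbox{resultbox}{colback=black!3,colframe=black!3,boxrule=0pt,left=4pt,right=4pt}

\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}_{f,\rho}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\gap}{gap}

\title{Bregman Information under Monotonic Embedding:\\ A Proof by Subtracting the Tangent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The annealing paths used in Monte Carlo estimation are often quasi-arithmetic means of two endpoint densities. Brekelmans and Nielsen showed that such a mean is the unique minimizer of an expected rho-tau Bregman divergence, that the minimum is a gap in Jensen's inequality, and that the excess at any other density is again a divergence. We obtain all three statements from one observation: subtracting a tangent line from a convex function leaves its Jensen gap unchanged. No divergence is expanded, and no convex conjugate or functional derivative is needed. Since the argument is pointwise, it also covers densities with infinite potentials. The invariance we use is known, as is the resulting identity in finite dimensions; our contribution is the direct route from this invariance to the full theorem.

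\medskip\noindent
\textbf{Keywords} Bregman Information $\cdot$ Jensen gap $\cdot$ quasi-arithmetic means $\cdot$ monotone embedding $\cdot$ annealing paths
\end{abstract}

\section{Introduction}

Annealed importance sampling \citep{neal} estimates the normalization constant of a target density $\tpi_1$ by moving samples toward it from a tractable density $\tpi_0$. The intermediate densities are commonly obtained by averaging the endpoints under a monotonic function $\rho$,
\begin{equation}\label{eq:path}
\rho\big(\tpi_\beta(x)\big)=(1-\beta)\,\rho\big(\tpi_0(x)\big)+\beta\,\rho\big(\tpi_1(x)\big).
\end{equation}
The logarithm gives the geometric path, and the deformed logarithm gives the $q$-paths. Each of these minimizes an average divergence to the endpoints \citep{grosse,masrani}.

\citet[Thm.~1]{bn} explain these facts by a single theorem, which carries the Bregman Information of \citet{banerjee} over to the rho-tau divergences of \citet{zhang}. They prove its three parts in turn, by expanding the objective at the mean, expanding a difference of two objectives, and passing to a conjugate optimization. For vector inputs, quasi-arithmetic centroids also appear in \citep{nnrep,nishiyama}, and \citet{heskes} handles $\rho$ by a change of variables, as we do.

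Several short proofs are known when $\rho$ is the identity. \citet[Thm.~2.1]{nn} expand the average divergence, add and subtract the value of the generator at the mean, and regroup. \citet[Thm.~5]{tran} evaluates the objective at the mean and then changes the generator, using the invariance of Bregman divergences under affine terms. Recently, \citet[Lemma~9]{tn} treat Fr\'echet differentiable generators on a Hilbert space by expanding a difference of objectives.

Our proof of the Brekelmans--Nielsen theorem (Thm.~\ref{thm:main}) uses the invariance of the \emph{Jensen gap} under affine terms, which is recorded by \citet[Sec.~2.5]{rw}. As a function of its first argument, the scalar Bregman divergence $d_f(\cdot:m)$ is the generator $f$ minus a tangent line. Therefore
\begin{equation}\label{eq:idea}
\text{Jensen gap of } d_f(\cdot:m)\;=\;\text{Jensen gap of } f\qquad\text{for every } m
\end{equation}
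(Fig.~\ref{fig:shear}). By definition, the left side is the average divergence from the inputs to $m$, less the divergence from their mean to $m$. The right side does not involve $m$. The minimizer, the minimum and the excess can all be read from this equation.

This replaces the three computations of \citep{bn} with one step and weakens the integrability assumptions (Sec.~\ref{sec:paths}). The saving over the finite-dimensional calculation of \citep{nn} is modest: that calculation rests on the same cancellation, and we remove only the algebra around it. App.~\ref{app:compare} compares the proofs and shows that the one remaining step is equivalent to the identity being proved.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.95cm,y=0.72cm,font=\small]
\begin{scope}
\draw[gray] (0,-0.2)--(5.2,1.88) node[right,black]{$\ell_m$};
\draw[thick,domain=0:5.15,samples=50] plot (\x,{\x*\x/5}) node[right]{$f$};
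\draw[dashed] (2,0.8)--(5,5);
\draw[very thick,red!75!black] (3.5,2.45)--(3.5,2.9);
\draw[very thick,blue!70!black] (3.5,1.2)--(3.5,2.45);
\foreach \a/\b in {1/0.2,2/0.8,5/5,3.5/2.9} \fill (\a,\b) circle (1.4pt);
\node at (1,-0.6) {$m$};\node at (2,-0.6) {$r_1$};
\node at (3.5,-0.6) {$\bar r$};\node at (5,-0.6) {$r_2$};
\end{scope}
\begin{scope}[xshift=6.6cm]
\draw[gray] (0,0)--(5.2,0) node[right,black]{$0$};
\draw[thick,domain=0:5.15,samples=50] plot (\x,{(\x-1)*(\x-1)/5}) node[above]{$d_f(\cdot:m)$};
\draw[dashed] (2,0.2)--(5,3.2);
\draw[very thick,red!75!black] (3.5,1.25)--(3.5,1.7);
\draw[very thick,blue!70!black] (3.5,0)--(3.5,1.25);
\foreach \a/\b in {1/0,2/0.2,5/3.2,3.5/1.7} \fill (\a,\b) circle (1.4pt);
\node at (1,-0.6) {$m$};\node at (2,-0.6) {$r_1$};
\node at (3.5,-0.6) {$\bar r$};\node at (5,-0.6) {$r_2$};
\end{scope}
\end{tikzpicture}
\caption{Subtracting the tangent $\ell_m$ preserves vertical lengths. On the right, the average divergence is the height of the center of mass of the points above $r_1,r_2$. It is the sum of the Jensen gap (upper segment, red), which is the same for every $m$, and $d_f(\bar r:m)$ (lower segment, blue). For the center-of-mass picture of Jensen's inequality, see \citet{needham}.}
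\label{fig:shear}
\end{figure}

\medskip\noindent\textit{Notation}\quad Integrals are taken over an arbitrary measure space $(\cX,\Sigma,dx)$. Densities need not be normalized, and two densities that agree almost everywhere are identified. We set $0\cdot\infty=0$.

\section{Means and Divergences under Monotonic Embedding}

We first recall the two objects that the theorem relates, writing the divergence in terms of a tangent line.

\subsection{Quasi-Arithmetic Means and Jensen Gaps}

Let $\rho$ be a strictly monotonic function from $\cX_\rho\subset\bbR$ onto an interval $\cY_\rho$. By a density we mean a measurable function $\cX\to\cX_\rho$. Fix densities $\tpi_1,\dots,\tpi_N$ and weights $\beta_i\ge0$ with $\sum_i\beta_i=1$. At each point $x$, write
\begin{equation}\label{eq:mean}
r_i=\rho\big(\tpi_i(x)\big),\qquad \bar r=\sum_i\beta_i r_i,\qquad \mu^*(x)=\rho^{-1}(\bar r).
\end{equation}
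The density $\mu^*$ is the \emph{quasi-arithmetic mean} of the inputs. The \emph{Jensen gap} at $x$ of a function $h:\cY_\rho\to\bbR$ is
\begin{equation}\label{eq:gap}
\gap_x(h)=\sum_i\beta_i\,h(r_i)-h(\bar r).
\end{equation}
It is linear in $h$, nonnegative if $h$ is convex, and zero if $h$ is affine.

\subsection{Rho-Tau Bregman Divergence}\label{sec:div}

Let $f:\cY_\rho\to\bbR$ be strictly convex, and differentiable in the interior of $\cY_\rho$. Its tangent line at $m$, and its height above that line, are
\[
\ell_m(r)=f(m)+f'(m)(r-m),\qquad d_f(r:m)=f(r)-\ell_m(r).
\]
A strictly convex function lies strictly above its tangent away from the point of contact:
\begin{equation}\label{eq:pos}
d_f(r:m)\ge0,\quad\text{with equality if and only if } r=m.
\end{equation}
Indeed, for $r\ne m$ the function $\varphi(t)=d_f(m+t(r-m):m)$ is strictly convex on $[0,1]$ with $\varphi(0)=\varphi'(0)=0$, so its chord slope $\varphi(t)/t$ increases strictly from $0$.

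The \emph{rho-tau Bregman divergence} \citep{zhang} and the associated \emph{potential} are
\[
D_f[\rho(\tpi):\rho(\mu)]=\int d_f\big(\rho(\tpi(x)):\rho(\mu(x))\big)\,dx\in[0,\infty],
\qquad
\Psi_f[\rho(\tpi)]=\int f\big(\rho(\tpi(x))\big)\,dx .
\]
We call $\mu$ a \emph{representative} if the first integrand is defined, that is, if $f$ has a finite derivative at $\rho(\mu(x))$ for all $x$.\footnote{Derivatives at endpoints are one-sided. One may also admit an endpoint $m$ with a vertical tangent, under the usual convention that $d_f(r:m)=\infty$ for $r\neq m$ and $d_f(m:m)=0$. Since $\bar r$ is interior in Thm.~\ref{thm:main}, both sides of Eq.~\eqref{eq:pointwise} are then infinite, and the rest of the proof is unchanged.} The integrands are measurable because monotonic and convex functions are Borel. The second representation $\tau=f'\circ\rho$, which gives the divergence its name, plays no part in the proof.

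\section{Main Result}

Parts (i)--(iii) below are the three assertions of \citet[Thm.~1]{bn}. We state them together with the identity from which they are read.

\begin{resultbox}
\begin{thm}[Rho-Tau Bregman Information]\label{thm:main}
Suppose that $\bar r$ lies in the interior of $\cY_\rho$ for all $x$, and let $\cJ=\int\gap_x(f)\,dx\in[0,\infty]$. Then every representative $\mu$ satisfies
\begin{equation}\label{eq:main}
\sum_i\beta_i\,D_f[\rho(\tpi_i):\rho(\mu)]=\cJ+D_f[\rho(\mu^*):\rho(\mu)].
\end{equation}
If $\cJ<\infty$, and in particular if the $\tpi_i$ and $\mu^*$ have finite potentials, the following hold.
\begin{itemize}
\item[(i)] The quasi-arithmetic mean $\mu^*$ is the unique minimizer in
\[
\cI:=\min_\mu\sum_i\beta_i\,D_f[\rho(\tpi_i):\rho(\mu)].
\]
\item[(ii)] The minimum is $\cI=\cJ$. For finite potentials, this reads
\[
\cI=\sum_i\beta_i\,\Psi_f[\rho(\tpi_i)]-\Psi_f[\rho(\mu^*)].
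\]
\item[(iii)] The excess at any representative $\mu$ is
\[
\sum_i\beta_i\,D_f[\rho(\tpi_i):\rho(\mu)]-\cI=D_f[\rho(\mu^*):\rho(\mu)].
\]
\end{itemize}
\end{thm}
\end{resultbox}

The proof is in App.~\ref{app:proof}, and App.~\ref{app:vector} gives the version for vector inputs.

Thm.~\ref{thm:main} assumes no more than the original. Strict monotonicity of $\rho$, strict convexity of $f$ and the existence of $f'$ belong to the setting of \citep[Sec.~2]{bn}. Strict convexity is used only for uniqueness, which can fail without it. That setting also restricts attention to densities for which $\Psi_f[\rho(\tpi)]$ and the dual potential $\int f^*(\tau(\tpi))\,dx$ are finite, where $f^*$ is the convex conjugate. We need only $\cJ<\infty$, and we impose no integrability condition on the competitor $\mu$. App.~\ref{app:finite} checks that $\mu^*$ lies in the restricted class whenever the inputs do.

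\section{Application to Annealing Paths}\label{sec:paths}

We illustrate Eq.~\eqref{eq:main} on the paths of Eq.~\eqref{eq:path}. Let $\tpi_0,\tpi_1$ be positive and integrable, give them weights $1-\beta$ and $\beta$, and write $\cZ_\beta=\int\tpi_\beta\,dx$.

\begin{example}[Geometric Path]
Take $\rho=\log$ and $f(r)=e^r-r-1$, as in \citep{bn}. Then $D_f[\rho(\tpi):\rho(\mu)]$ is the extended Kullback--Leibler divergence $\DKL[\mu:\tpi]=\int(\mu\log\frac{\mu}{\tpi}-\mu+\tpi)\,dx$. The affine part of $f$ has no gap, so
\[
(1-\beta)\DKL[\mu:\tpi_0]+\beta\DKL[\mu:\tpi_1]
=\big((1-\beta)\cZ_0+\beta\cZ_1-\cZ_\beta\big)+\DKL[\mu:\tpi_\beta].
\]
Here $\cJ$ is always finite. In contrast, on $\bbR^d$ with Lebesgue measure the potential $\int(\tpi-\log\tpi-1)\,dx$ is infinite for every integrable $\tpi$, since $\tpi<\frac12$ outside a set of finite measure. A proof that subtracts potentials must first change the generator, whereas Thm.~\ref{thm:main} applies directly.
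\end{example}

\begin{example}[$q$-Paths]
For $q>0$ with $q\ne1$, take $\rho(u)=(u^{1-q}-1)/(1-q)$ on $u>0$ and $f=\frac1q\rho^{-1}$. Then $f'(\rho(u))=u^q/q$, so $f$ is strictly convex, and $D_f[\rho(\tpi):\rho(\mu)]$ is Amari's $\alpha$-divergence
\[
D_A^{(q)}[\tpi:\mu]=\int\Big(\frac{\tpi}{q}+\frac{\mu}{1-q}-\frac{\tpi^{1-q}\mu^q}{q(1-q)}\Big)dx .
\]
Thus $\tpi_\beta$ minimizes $(1-\beta)D_A^{(q)}[\tpi_0:\mu]+\beta D_A^{(q)}[\tpi_1:\mu]$, as in \citep{masrani,bn}, and the minimum is $\frac1q\big((1-\beta)\cZ_0+\beta\cZ_1-\cZ_\beta\big)$.
\end{example}

\section{Conclusion and Discussion}

The three parts of the rho-tau Bregman Information theorem express the fact that a Bregman divergence has the same Jensen gap as its generator. Each hypothesis has a clear role. Affinity of the tangent gives the identity, convexity makes its terms nonnegative, and strict convexity with injectivity of $\rho$ gives uniqueness. Since the cancellation takes place before integration, no differentiable or dual structure on the space of densities is required.

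\appendix
\bigskip\noindent\textbf{Summary of Appendix}\quad App.~\ref{app:proof} proves Thm.~\ref{thm:main}, compares the argument with earlier ones, and treats vector inputs. App.~\ref{app:finite} concerns the integrability conventions of \citep{bn} and is not used in the proof.

\section{Proof of Theorem 1}\label{app:proof}

\begin{proof}
Fix $x$ and put $m=\rho(\mu(x))$. The tangent $\ell_m$ is affine, so $d_f(\cdot:m)=f-\ell_m$ has the same Jensen gap as $f$. By the definition of the gap in Eq.~\eqref{eq:gap}, this says
\begin{equation}\label{eq:pointwise}
\sum_i\beta_i\,d_f(r_i:m)=\gap_x(f)+d_f(\bar r:m).
\end{equation}
Every term is nonnegative and $\bar r=\rho(\mu^*(x))$, so integrating over $x$ gives Eq.~\eqref{eq:main}.

Since $\bar r$ is interior, $\mu^*$ is a representative. By Eq.~\eqref{eq:pos} and injectivity of $\rho$, the last term of Eq.~\eqref{eq:main} is zero if $\mu=\mu^*$ almost everywhere, and positive otherwise. Hence, for $\cJ<\infty$, the minimum is attained only at $\mu^*$, its value is $\cJ$, and the last term is the excess. These are (i), (ii) and (iii); the second form of (ii) is $\gap_x(f)$ integrated term by term.
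\end{proof}

\subsection{Comparison with Earlier Proofs}\label{app:compare}

Table~\ref{tab:compare} lists the steps by which each proof reaches its decomposition of the objective. All of them then conclude from the positivity of the divergence.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
Proof & Inputs & Steps\\
\midrule
\citet{bn} & densities, $\bbR^d$ & Expand at the mean; expand a difference of objectives; rederive the excess by conjugate duality.\\[3pt]
\citet{tran} & $\bbR^d$, $L^p$ & Expand at the mean; invoke affine invariance of the divergence; change the generator.\\[3pt]
\citet{tn} & Hilbert space & Expand a difference of objectives; cancel the gradient term at the mean; regroup. This gives (i) and (iii) only.\\[3pt]
\citet{nn} & $\bbR^d$ & Expand; add and subtract the generator at the mean; move the sum inside the gradient term; regroup.\\[3pt]
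App.~\ref{app:proof} & densities, $\bbR^d$ & The tangent has zero Jensen gap. For densities, integrate.\\
\bottomrule
\end{tabularx}
\caption{Routes to the decomposition of the expected divergence. The $L^p$ and Hilbert space results assume a Fr\'echet differentiable generator.}
\label{tab:compare}
\end{table}

Two of these arguments are especially close to ours. \citet{nn} derive Eq.~\eqref{eq:pointwise} for vectors, and their calculation could also be run pointwise. Keeping the tangent whole makes its expansion and regrouping unnecessary. \citet{tran} already views $d_f(\cdot:m)$ as a convex function with a Jensen gap of its own. He obtains Eq.~\eqref{eq:idea} by showing that each side equals $\sum_i\beta_i\,d_f(r_i:\bar r)$. Comparing the two gaps directly removes this intermediate quantity, and with it the second tangent at $\bar r$ and the invariance property of the divergence.

The one fact that remains cannot be weakened. Replace $d_f(\cdot:m)$ by an arbitrary function $L:\cY_\rho\to\bbR$. Then Eq.~\eqref{eq:pointwise} says that $f-L$ has zero Jensen gap, and to require this for all inputs and weights is precisely to require that $f-L$ be affine.

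\subsection{Vector-Valued Inputs}\label{app:vector}

The same argument gives \citep[Thm.~3]{bn}, in which the generator need not be a sum over coordinates.

\begin{thm}
Let $\rho$ act coordinatewise on $\cX_\rho^d$, and let $F:\cY_\rho^d\to\bbR$ be strictly convex and differentiable in the interior. Put $D_F[r:m]=F(r)-F(m)-\langle\nabla F(m),r-m\rangle$. Suppose that $u_1,\dots,u_N\in\cX_\rho^d$ and that $\bar r=\sum_i\beta_i\rho(u_i)$ is interior. Then, whenever $F$ is differentiable at $\rho(\mu)$,
\[
\sum_i\beta_i\,D_F[\rho(u_i):\rho(\mu)]=\Big(\sum_i\beta_iF(\rho(u_i))-F(\bar r)\Big)+D_F[\bar r:\rho(\mu)].
\]
The left side has the unique minimizer $\mu^*=\rho^{-1}(\bar r)$, its minimum is the Jensen gap in parentheses, and its excess is the last term.
\end{thm}

\begin{proof}
The functions $D_F[\,\cdot:\rho(\mu)]$ and $F$ differ by an affine function, so their Jensen gaps agree. This is the displayed identity. The proof of Eq.~\eqref{eq:pos} takes place on a segment and so applies to $F$. Thus the last term is zero at $\mu^*$ and positive elsewhere.
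\end{proof}

\section{Finite Potentials at the Mean}\label{app:finite}

Let $f^*(t)=\sup_r\,(rt-f(r))$, and suppose that $f(\rho(\tpi_i))$ and $f^*(\tau(\tpi_i))$ are integrable for every $i$. We show that the same holds for $\mu^*$. Consequently $\cJ<\infty$, and $\mu^*$ remains the minimizer when the competitors are restricted to densities with finite potentials.

Fix $x$, and write $t_i=f'(r_i)$, $t=f'(\bar r)$ and $M=\sum_i\big(|f(r_i)|+|f^*(t_i)|\big)$. By Eq.~\eqref{eq:pos}, $f^*(t_i)=r_it_i-f(r_i)$, so $|r_it_i|\le M$. The point $\bar r$ lies between the smallest and largest $r_i$. Since $f'$ is increasing, $t$ lies between the smallest and largest $t_i$. Convexity therefore gives $f(\bar r)\le M$ and $f^*(t)\le M$. For the lower bounds, choose $j$ maximizing $|r_j|$ and $k$ maximizing $|t_k|$. Then $|\bar r|\le|r_j|$ and $|t|\le|t_k|$, so the definition of $f^*$ gives
\[
f(\bar r)\ge\bar r\,t_j-f^*(t_j)\ge-2M,\qquad f^*(t)\ge r_k\,t-f(r_k)\ge-2M .
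\]
As $M$ is an integrable function of $x$, so are $f(\bar r)$ and $f^*(t)$.

\end{document}
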